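# The iteration complexity of decomposition with piecewise-linear subproblems for packing and covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fractional packing and covering problems with $m$ rows of $K\ge2$ variables each, over a polytope that is accessible only through separable convex subproblems with arbitrary variable bounds. Each subproblem returns an optimal solution and dual prices, and the optimal value is known in advance within a polynomial factor. Suppose the subproblems have at most $p$ linear pieces per variable. We show that, up to polylogarithmic factors, the number of iterations a deterministic algorithm needs for relative error $\epsilon$ is

$$\epsilon^{-1}\max\{K,(K/\epsilon)^{1/(2p-1)}\}\ \text{ for packing},\qquad \epsilon^{-1-1/(2p-2)}\ \text{ for covering }(p\ge2).$$

The upper bounds hold for every $m$. The lower bounds hold for block-angular instances with $m$ polynomial in $K/\epsilon$. Thus, for packing with fixed $K$, linear programs with adaptively chosen bounds do not break the $\epsilon^{-2}$ barrier, while one breakpoint per variable lowers it to $\epsilon^{-4/3}$. For covering, deterministic algorithms that solve linear or quadratic subproblems over the polytope need $m^{\Omega(1)}$ iterations even at constant accuracy.

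## 1 Packing and covering problems

In the maximum concurrent flow problem, $K$ commodities share the $m$ edges of a network. If $x_{ij}$ is the fraction of the capacity of edge $i$ taken by commodity $j$, the aim is to make the largest row sum of $x$ small. In general, let $m,K\ge2$ and let $Q\subseteq\mathbf R_+^{m\times K}$ be a nonempty polytope. The *packing* and *covering* problems are

$$\lambda^*=\min_{x\in Q}\lambda(x),\quad \lambda(x)=\max_i\sum_jx_{ij},\qquad\qquad \mu^*=\max_{x\in Q}\mu(x),\quad \mu(x)=\min_i\sum_jx_{ij}.$$

A problem with any nonnegative matrix having at most $K$ nonzeros per row takes this form once a variable is introduced for each nonzero [2, Section 1.2]. The problem is *block-angular* if $Q=Q^1\times\dots\times Q^K$, where $Q^j\subseteq\mathbf R^m_+$ constrains column $j$. As in [2], we are given positive lower and upper bounds on the optimal value whose ratio is polynomial in $mK$.

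A decomposition method reaches $Q$ only through easier subproblems. We use the following model. In one *iteration* the algorithm chooses convex functions $f_{ij}:\mathbf R\to\mathbf R$ and a closed box, possibly unbounded. Let $\phi(x)=\sum f_{ij}(x_{ij})$ on the box and $\phi=+\infty$ off it.

- If the box meets $Q$, an oracle returns some minimizer $x$ of $\phi$ over $Q$. It also returns a *price* $\pi\in\partial\phi(x)$ such that $x$ minimizes $\langle\pi,\cdot\rangle$ over $Q$. This is the information in an optimal primal-dual pair.
- Otherwise it returns a hyperplane strictly separating $Q$ from the box.

In the block-angular case the subproblem splits, and one iteration answers all $K$ blocks. Other computation is free and arithmetic is exact.

A subproblem has *$p$ pieces* if each $f_{ij}$ is a maximum of at most $p$ affine functions. For flows, $p=1$ is a minimum-cost flow problem for each commodity, and $p=2$ is the same problem with every edge doubled.

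### 1.1 Earlier results

The exponential potential methods of Plotkin, Shmoys and Tardos [13] and Grigoriadis and Khachiyan [6] solve packing problems with $O^*(K\epsilon^{-2})$ linear subproblems over $Q$ cut by a box. Klein and Young [8] proved that $\epsilon^{-2}$ is necessary, for large $m$, when every subproblem is a linear program over $Q$ itself.

Bienstock and Iyengar [2], building on Nesterov [12], obtained $O(\epsilon^{-1}\sqrt{Kn\log m})$ iterations, where $n$ is the number of variables. Their subproblems are separable quadratic programs, or piecewise-linear programs with polynomially many pieces. They name two features that let them escape the Klein–Young bound: the variable bounds change during the run, and the objectives are nonlinear. For covering they need quadratic programs over the down-closure of $Q$, and they explain why their analysis fails over $Q$ itself.

This leaves three questions. Are changing bounds enough? If not, how much nonlinearity is needed? Is the difference between packing and covering real?

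### 1.2 New results

Define

$$T_{\rm pack}(p)=\epsilon^{-1}\max\{K,(K/\epsilon)^{1/(2p-1)}\}\quad(p\ge1),\qquad T_{\rm cov}(p)=\epsilon^{-1-1/(2p-2)}\quad(p\ge2).$$

**Theorem 1** *Let $\epsilon\in(0,1)$. With $p$-piece subproblems, a deterministic algorithm finds an $\epsilon$-optimal solution in $O^*(T_{\rm pack}(p))$ iterations for packing, and in $O^*(T_{\rm cov}(p))$ iterations for covering when $p\ge2$. Alternatively, packing takes $O^*(K/\epsilon)$ separable quadratic programs over $Q$ cut by a box, and covering takes $O^*(1/\epsilon)$ separable quadratic programs over the down-closure of $Q$.*

**Theorem 2** *There are absolute constants $c,\epsilon_0>0$ with the following property. For each $K\ge2$, $\epsilon\le\epsilon_0$ and $p$, and for each bound below, there is an $m\le(K/\epsilon)^{O(1)}$ such that every deterministic algorithm that finds $\epsilon$-optimal solutions needs at least that many iterations on some block-angular instance with $m$ rows.*

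*(i) With $p$-piece subproblems: $c\,T_{\rm pack}(p)/\log^2(K/\epsilon)$ for packing, and $c\,T_{\rm cov}(p)/\log^2(1/\epsilon)$ for covering when $p\ge2$.*

*(ii) With arbitrary separable convex subproblems: $cK/(\epsilon\log(K/\epsilon))$ for packing, and $c/(\epsilon\log(1/\epsilon))$ for covering.*

*This holds even if the optimal value is known in advance within a factor of 2.*

**Theorem 3** *Suppose every $f_{ij}$ must be linear or convex quadratic, with arbitrary boxes allowed. For infinitely many $m$, every deterministic algorithm needs $m^{\Omega(1)}$ iterations to find an $\epsilon_0$-optimal solution of some block-angular covering problem with $K=2$.*

The table shows the resulting complexities. Apart from the two entries $m^{\Omega(1)}$, they are tight up to polylogarithmic factors.

| subproblem over $Q$ and a box | packing | covering |
|---|---|---|
| linear | $K\epsilon^{-2}$ | $m^{\Omega(1)}$ |
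| two pieces | $K\epsilon^{-1}+K^{1/3}\epsilon^{-4/3}$ | $\epsilon^{-3/2}$ |
| three pieces | $K\epsilon^{-1}+K^{1/5}\epsilon^{-6/5}$ | $\epsilon^{-5/4}$ |
| separable quadratic | $K\epsilon^{-1}$ | $m^{\Omega(1)}$ |
| separable convex | $K\epsilon^{-1}$ | $\epsilon^{-1}$ |

So changing bounds are not enough, and a single breakpoint already helps. For fixed $K$, a count of $\epsilon^{-1}$ times polylogarithmic factors is reached with $O(\log\epsilon^{-1})$ pieces and requires $\Omega(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ pieces. Covering is harder than packing by exactly half a piece in its dependence on $\epsilon$. It is easier in its dependence on $K$, which is only polylogarithmic.

### 1.3 Comparison with previous results

Two of the upper bounds were known. The case $p=1$ is classical. The bound $O^*(K/\epsilon)$ for quadratic packing subproblems follows from Sherman's area convexity [15]; see Boob, Sawlani and Wang [3] and the discussion in Chen, Graur and Sidford [4]. We know of no earlier exponent below 2 for a constant number of pieces and a polylogarithmic dependence on $m$. For covering, Theorem 1 replaces the factor $\sqrt{Kn}$ of [2] by logarithms.

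For explicitly given packing and covering linear programs, Diakonikolas and Kornowski [5] recently obtained $\tilde O(1/\epsilon)$ parallel iterations and a nearly matching lower bound on matrix-vector products. Their model has no hidden set $Q$. Penalties with a few pieces are used in practice to stabilize column generation [1], where they act on the master problem.

Grigoriadis and Khachiyan [7] proved lower bounds at fixed accuracy for price-directive methods with restricted blocks. Theorem 2 allows arbitrary boxes and nonlinear objectives, and it determines the joint dependence on $K$ and $\epsilon$. Methods that solve one block at a time need $O^*(K\epsilon^{-2})$ linear block subproblems [14, 10], or $K\epsilon^{-1}$ convex ones up to subpolynomial factors [4]. By Theorem 2, solving all $K$ blocks in every iteration does not substantially reduce either count.

Our results have limits. The lower bounds are for deterministic black-box methods, so they do not subsume [8], which covers Las Vegas algorithms. They require $m$ to be large, as they must, since cutting-plane methods need only $\mathrm{poly}(mK)\log\epsilon^{-1}$ iterations. We count iterations and claim no new running time for flows.

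Several ingredients are borrowed. Our regularizer is of Sherman's type [15, 4]. Moving a center by means of the subproblem's primal-dual answer is in the spirit of Solodov and Svaiter [16]. Resisting oracles built from orthogonal directions go back to Nemirovski and Yudin [11]; Woodworth and Srebro [17] use such directions against Euclidean proximal oracles. Lemma 8 is the standard Shapley–Folkman argument.

### 1.4 Notation

A point $x\in Q$ is $\epsilon$-optimal if $\lambda(x)\le(1+\epsilon)\lambda^*$, respectively $\mu(x)\ge(1-\epsilon)\mu^*$. The notation $O^*$ hides factors polylogarithmic in $m$ and $K$. We treat both problems together by setting $\varsigma=+1$ for packing and $\varsigma=-1$ for covering.

## 2 The algorithm

### 2.1 Outer loop: Binary search

Section 2.2 gives a procedure TEST$(\delta)$. If $\lambda^*\le1$, it finds $x\in Q$ with $\lambda(x)\le1+\delta$. If $\mu^*\ge1$, it finds $x\in Q$ with $\mu(x)\ge1-\delta$. We use it in a search like that of [6, 2].

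Let $v_l\le v_u$ be the current bounds on the optimal value, and let $\theta=\ln(v_u/v_l)$. While $\theta>\epsilon/4$, run TEST on $Q/\sqrt{v_lv_u}$ with $\delta=\min\{1/4,\theta/8\}$. Success improves one bound and failure improves the other. In either case the new value of $\theta$ is at most $\theta/2+2\delta\le3\theta/4$.

A last call with $\delta=\epsilon/4$, on $Q/v_u$ for packing or $Q/v_l$ for covering, gives an $\epsilon$-optimal point. There are $O(1+\log\log(mK))$ calls with $\delta=1/4$. The costs of the other calls grow geometrically, so their sum is within a constant factor of the cost of TEST$(\epsilon)$.

### 2.2 Inner loop: TEST$(\epsilon)$

The procedure keeps weights $y$ in the unit simplex $\Delta\subseteq\mathbf R^m$ and *shares* $z$ in the set

$$Z=\Big\{z\in\mathbf R_+^{m\times K}:\ \sum_jz_{ij}=1\ \ \forall i\Big\}.$$

The shares need not lie in $Q$. We write $s_{ij}=z_{ij}+1/K$, so that every row of $s$ sums to 2. Let $L=\ln(K+1)$ and $C=20L^2$, and define

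$$R(z,y)=\sum_iy_i\Big(\sum_js_{ij}\ln(Ks_{ij})+C\ln y_i\Big).$$

For $\zeta=(z,y)$ with $y>0$, let $D(\zeta',\zeta)=R(\zeta')-R(\zeta)-\langle\nabla R(\zeta),\zeta'-\zeta\rangle$.

The subproblems penalize deviations from the shares by a convex function $\psi:\mathbf R\to\mathbf R$. Given a step size $\sigma\in(0,1/4]$, put

$$\varpi(\rho)=\sup_u\Big\{\rho u-\frac{u^2}{8\sigma}\Big\}\le2\sigma\rho^2,$$

where $u$ ranges over $\mathbf R$ for packing and over $(-\infty,1]$ for covering. Let $\rho$ range over $[-1,K]$ for packing and over $[-1,\infty)$ for covering. We call $(\psi,\sigma)$ *admissible* if the following hold for all such $\rho$ and all $g\in\partial\psi(\rho)$.

- **(A1)** For packing, $-1\le g\le K$ and $\sigma K\le1/4$. For covering, $g\le1$.
- **(A2)** $4\sigma g^2+\varpi(\rho)\le g\rho+\epsilon/4$.

**Algorithm TEST**

> **set** $z_{ij}=1/K$, $y_i=1/m$ and $T=\lceil2(2L+C\ln m)/(\sigma\epsilon)\rceil$
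>
> **repeat** $T$ times:
>
> 1. Minimize $\sum_{i,j}y_i\big[\varsigma x_{ij}+s_{ij}\,\psi\big((x_{ij}-z_{ij})/s_{ij}\big)\big]$ over $x\in Q$. For packing, impose $x_{ij}\le1$ and stop if this is infeasible.
> 2. Set $\rho_{ij}=(x_{ij}-z_{ij})/s_{ij}$ and $r_i=\sum_jx_{ij}-1$. Write the price as $y_i(\varsigma+g_{ij})$, with $g_{ij}\in\partial\psi(\rho_{ij})$, plus a normal vector of the box at $x$.
> 3. Let $F=\big((y_ig_{ij})_{i,j},\ \varsigma r\big)$. Replace $\zeta=(z,y)$ by a maximizer of $\sigma\langle F,\zeta'\rangle-D(\zeta',\zeta)$ over $\zeta'\in Z\times\Delta$.
>
> **return** the average $\bar x$ of the points $x$

Step 3 does not involve $Q$. It separates by rows once the equation $\sum y_i=1$ is dualized, and the entropy term keeps $y$ positive.

**Theorem 4** *Let $(\psi,\sigma)$ be admissible. For packing, $\lambda^*\le1$ implies $\lambda(\bar x)\le1+\epsilon$. For covering, $\mu^*\ge1$ implies $\mu(\bar x)\ge1-\epsilon$.*

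Put $\chi(a,b)=(a-b)^2/\max\{a,b\}$. The following lemma is proved in Appendix A.1.

**Lemma 5** *(i) For $\zeta,\zeta'\in Z\times\Delta$ with $y>0$,*

$$D(\zeta',\zeta)\ge\sum_i\Big[\frac{y_i}4\sum_j\chi(s'_{ij},s_{ij})+\chi(y_i',y_i)\Big].$$

*(ii) If $a\ge0$, $b>0$ and $t\le1$, then $t(a-b)-\chi(a,b)\le t^2b$.*

**Proof of Theorem 4:** Let $x^*$ be optimal. There is a $z^*\in Z$ with $z^*\ge x^*$ for packing, or $z^*\le x^*$ for covering. Fix any $y^*\in\Delta$ and set $\zeta^*=(z^*,y^*)$.

Consider one iteration, and let $\zeta'$ be the next iterate. Each $\rho_{ij}$ lies in the range used in (A1) and (A2). Since $x^*$ lies in the box, the definition of the price gives

$$\sum_{i,j}y_i(\varsigma+g_{ij})(x_{ij}-x^*_{ij})\le0.$$

By (A1), $\varsigma+g_{ij}$ is nonnegative for packing and nonpositive for covering. We may therefore replace $x^*$ by $z^*$. Substituting $x_{ij}=z_{ij}+s_{ij}\rho_{ij}$ then gives

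$$\varsigma\langle y^*,r\rangle\le\langle F,\zeta^*-\zeta\rangle-\sum_{i,j}y_is_{ij}g_{ij}\rho_{ij}.\tag1$$

The optimality condition of step 3 yields

$$\langle F,\zeta^*-\zeta\rangle\le\frac{D(\zeta^*,\zeta)-D(\zeta^*,\zeta')}\sigma+\Big[\langle F,\zeta'-\zeta\rangle-\frac{D(\zeta',\zeta)}\sigma\Big].\tag2$$

We bound the bracket term by term, using Lemma 5(i). Since $4\sigma g_{ij}\le1$, Lemma 5(ii) gives

$$y_ig_{ij}(s'_{ij}-s_{ij})-\frac{y_i}{4\sigma}\chi(s'_{ij},s_{ij})\le4\sigma y_is_{ij}g_{ij}^2.$$

Next we claim that, for some $u$ allowed in the definition of $\varpi$,

$$\varsigma r_i(y_i'-y_i)-\frac{\chi(y_i',y_i)}\sigma\le y_i\Big(r_iu-\frac{u^2}{4\sigma}\Big).\tag3$$

For packing, or for covering with $r_i\le0$, we have $\sigma\varsigma r_i\le1$. Then Lemma 5(ii) gives (3) with $u=2\sigma r_i$. For covering with $r_i>0$, take $u=\max\{0,1-y_i'/y_i\}$.

Because $r_i=\sum_js_{ij}\rho_{ij}$ and $\sum_js_{ij}=2$, the right side of (3) is at most $y_i\sum_js_{ij}\varpi(\rho_{ij})$. Combining (1), (2) and (A2), we obtain

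$$\varsigma\langle y^*,r\rangle\le\frac{D(\zeta^*,\zeta)-D(\zeta^*,\zeta')}\sigma+\frac\epsilon2.$$

The starting point minimizes $R$ on $Z\times\Delta$, and $-C\ln m\le R\le2L$ there. So the initial value of $D(\zeta^*,\cdot)$ is at most $2L+C\ln m$. Averaging over the iterations shows that $\varsigma\sum_iy_i^*(\sum_j\bar x_{ij}-1)\le\epsilon$ for every $y^*\in\Delta$. ■

### 2.3 Piecewise-linear penalties

Condition (A2) holds when the graph of $\partial\psi$ stays between the two branches of a hyperbola. We inscribe a staircase with $p$ steps in that region.

**Lemma 6** *There is an admissible pair in which $\psi$ has $p$ pieces and $\sigma=1/(4(B+B^{-1}))$, where*

$$B=\max\{K,(9K/\epsilon)^{1/(2p-1)}\}\ \text{ for packing},\qquad B=\max\{2,(9/\epsilon)^{1/(2p-2)}\}\ \text{ for covering }(p\ge2).$$

**Proof:** Put $\vartheta=\ln B$ and $a=\sqrt{\epsilon/B}\le1$, so that $4\sigma=1/(2\cosh\vartheta)$. For $\rho=a\sinh\alpha$, the polynomial

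$$g\mapsto g^2+\rho^2-2g\rho\cosh\vartheta-a^2\sinh^2\vartheta$$

has roots $a\sinh(\alpha\pm\vartheta)$. Hence, if $g=a\sinh\alpha'$ with $|\alpha'-\alpha|\le\vartheta$, then

$$4\sigma(g^2+\rho^2)\le g\rho+\frac{a^2\sinh^2\vartheta}{2\cosh\vartheta}\le g\rho+\frac\epsilon4.$$

This implies (A2).

Now take $p$ consecutive intervals on the $\alpha$-axis, each of length at most $2\vartheta$. On the image of each interval under $\alpha\mapsto a\sinh\alpha$, let $\psi$ have slope $a\sinh\alpha'$, where $\alpha'$ is the midpoint. Extend the first and last pieces linearly. Then (A2) holds on the union of the images, including at the breakpoints. Below we use $\operatorname{arsinh}t\le\ln 3t$ for $t\ge1$.

For packing, divide $[-\operatorname{arsinh}(1/a),\operatorname{arsinh}(K/a)]$ into $p$ equal parts. Its length is at most $\ln(9KB/\epsilon)\le2p\vartheta$. All slopes lie in $[-1,K]$, and $\sigma K\le1/4$.

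For covering, let $\alpha_0=\operatorname{arsinh}(1/a)$. Use $p$ intervals of length $2\vartheta$, the last one centered at $\alpha_0$. They reach down to $-\alpha_0$, because $2\alpha_0\le\ln(9B/\epsilon)\le(2p-1)\vartheta$. The last slope is 1. To the right of the last interval (A2) persists, because $\varpi(\rho)-\rho$ is nonincreasing. ■

**Proof of Theorem 1:** TEST uses $O(\sigma^{-1}\epsilon^{-1}\log m\log^2K)$ iterations. Lemma 6 and Section 2.1 therefore give the bounds for $p$ pieces.

For packing, the pair $\psi(\rho)=\rho^2/2$, $\sigma=1/(4K)$ is admissible. For covering, the pair given by $\psi'(\rho)=\min\{\rho,1\}$ and $\sigma=1/8$ is admissible. In the latter case the bracket in step 1 equals, up to a constant, the minimum of $-x'+(x'-z_{ij})^2/(2s_{ij})$ over $0\le x'\le x_{ij}$. So step 1 is a separable quadratic program over the down-closure of $Q$. ■

## 3 A resisting oracle

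We first describe the idea. The adversary keeps a good point hidden. In each iteration it moves that point a little, in a direction that the current objective finds expensive. It then answers with the help of a new vertex, which is the hidden point plus some noise that the objective finds cheap. A function with few pieces is flat over some wide range of scales, so the noise can have a much larger variance than the move. Averaging the vertices then removes the noise only slowly.

For covering we take $K=2$. Larger $K$ follows by adding blocks equal to $\{0\}$.

### 3.1 Probes and noise

All random variables in this section take finitely many values. For $X$ of mean zero, define

$$\tau_X(\beta)=\mathbf E|X-\beta|-|\beta|.$$

This equals $2\mathbf E(X-\beta)_+$ for $\beta\ge0$ and $2\mathbf E(\beta-X)_+$ for $\beta\le0$. In particular $\int\tau_X=\mathbf EX^2$. By Jensen's inequality, adding an independent variable of mean zero cannot decrease $\tau_X$.

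Fix an integer $k\ge3$ and put

$$\gamma=4^{-k},\qquad\Lambda=k+7,\qquad T=\Big\lfloor\frac1{30\Lambda\gamma}\Big\rfloor,\qquad W=\gamma^{-5},\qquad\delta=\frac{\gamma^3}{32}.$$

We define two independent variables $U,U'$ of mean zero.

- The law of $U$ puts mass $4^l\gamma/4$ on each of $\pm2^{-l}$, for $l=0,\dots,k$. It puts further masses $\gamma/K$ on $K$ and $\gamma$ on $-1$. The rest of the mass is at 0.
- For packing, $U'=0$. For covering, $U'$ has mean zero and takes the two values $W$ and $-\gamma^3$.

Direct summation gives

$$\mathbf E\min\{2U^2,4|U|\}\le\Lambda\gamma.\tag4$$

Let $\tau_0=(\tau_{U+U'}-\delta)_+$. If $|\beta|\le1/2$, let $a$ be the smallest of the numbers $2^{-l}$ with $a\ge2|\beta|$. The atoms at $\pm a$ give $\tau_U(\beta)\ge\gamma/(4a)$, and $a\le\max\{\sqrt\gamma,4|\beta|\}$. If $1/2\le\beta\le K/2$, the atom at $K$ gives $\tau_U(\beta)\ge\gamma$. Therefore

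$$\tau_0(\beta)\ge\frac\gamma{32}\max\Big\{1,\frac1{\max\{\sqrt\gamma,|\beta|\}}\Big\}\qquad\text{for }\beta\in[-\tfrac12,\tfrac K2].\tag5$$

For covering, the atom at $W$ also gives

$$\tau_0(\beta)\ge\gamma^3/4\qquad\text{for }\beta\in[0,W/2].\tag6$$

Let $I=[-\frac12,\frac K2]$ for packing and $I=[-\frac12,\frac W2]$ for covering. Then $\tau_0>0$ on $I$.

On a compact interval, every convex $f:\mathbf R\to\mathbf R$ is an affine function plus $\int|x-b|\,d\nu(b)$, for a finite measure $\nu\ge0$. To each class of subproblems we attach a family of *curvature measures*:

- for arbitrary convex functions, all finite measures;
- for $p$ pieces, the measures consisting of at most $p-1$ atoms;
- for linear and quadratic functions, the nonnegative multiples of Lebesgue measure on intervals containing $I$.

A *noise scheme* for a class, with *gain* $\eta$, is a random vector $(Y_0,Y_1,Y_2,\dots)$ of finite length and mean zero that satisfies three conditions.

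- **(N1)** $Y_l\in I$ for $l\ge1$. Also $Y_0\in[-\frac12,\frac K2]$ and $\mathbf E\min\{Y_0^2/2,2|Y_0|\}\le\gamma$.
- **(N2)** $\varsigma\,\mathbf E[Y_0Y_l]\ge\eta$ for all $l\ge1$.
- **(N3)** For each curvature measure $\nu$ of the class, some $l\ge1$ satisfies $\int\tau_{Y_l}\,d\nu\le\int\tau_0\,d\nu$.

**Proposition 7** *Let $\gamma^2\le\epsilon\le1/5$, and suppose a class of subproblems has a noise scheme with gain $\eta=200\epsilon$. Then for some $m\le(K/\gamma)^{O(1)}$, no deterministic algorithm using that class finds an $\epsilon$-optimal solution of every block-angular instance in $T$ iterations. This holds even if the optimal value is known within a factor of 2.*

The rest of this section proves the proposition. Put $d=20K^2\max\{T,1\}$ and $A=K+W$. Take $m=N^2$, where $N$ is a sufficiently large fixed power of $K/\gamma$.

### 3.2 Rounding

We need vectors whose coordinates look random but which satisfy linear equations exactly.

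**Lemma 8** *Let $P_i$, $i\in S$, be finitely many probability measures with finite support. Let $F_{1i},\dots,F_{di}$ be real functions on the support of $P_i$. There is a random family $(\hat P_i)$ of probability measures, with finitely many outcomes and $\mathbf E\hat P_i=P_i$, such that in every outcome*

$$\sum_i\hat P_i(F_{ai})=\sum_iP_i(F_{ai})\qquad(a=1,\dots,d)$$

*and all but at most $d$ of the $\hat P_i$ are point masses.*

**Proof:** The families on the same supports that satisfy these equations form a polytope. It is defined by nonnegativity and $|S|+d$ equations. A vertex has at most $|S|+d$ nonzero entries, and at least one for each $i$. Write $(P_i)$ as a convex combination of vertices. ■

We say that the rounding *preserves* the sums $\sum_iF_{ai}$.

Suppose some rows are declared *active*. Let $P_i$ be the law of $(U,U')$ on active rows, and the point mass at $(0,0)$ on the others. Split the rows into $N$ groups of size $N$. Apply Lemma 8 independently in each group, preserving at most $d$ sums. Let $(G_i^\circ,G_i')$ be the mean of $\hat P_i$. We call $G=G^\circ+G'$ a *probe*. It satisfies $\mathbf EG=0$.

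The next lemma says that a parameter of dimension $T$ cannot cancel a probe on many rows. It is proved in Appendix A.2.

**Lemma 9** *Let $G$ be a probe, and let $\xi\in\mathbf R^T$ be any function of its outcome. All but at most $m/4$ of the active rows $i$ have the following property. For every affine function $\ell$,*

$$\mathbf E|G_i-\ell(\xi)|\ge|\beta|+\tau_0(\beta),\qquad\text{where }\beta=\mathbf E\,\ell(\xi).\tag7$$

### 3.3 The adversary

For each block $j$ the adversary keeps a finite set $V^j\subseteq\mathbf R^m$. Initially $V^j=\{20\cdot\mathbf 1\}$ for packing and $V^j=\{5\cdot\mathbf 1\}$ for covering. It also keeps vectors $u^j,w^j\in\mathbf R^m$, initially 0. These determine the *center*

$$z^j=10\cdot\mathbf 1+u^j-\frac1{K-1}\sum_{j'\ne j}u^{j'}+w^j.\tag8$$

Finally, it keeps a vector $y$, initially $\mathbf 1$, and a list $\mathcal L$ of vectors, initially $\{\mathbf 1\}$.

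We measure how far these vectors have moved by $\omega(t)=\sqrt{1+t^2}-1$. This convex function satisfies

$$\omega(t+t')\le\omega(t)+\omega'(t)t'+\min\{t'^2/2,\,2|t'|\}.\tag9$$

Suppose the algorithm submits the block objectives $\phi^1,\dots,\phi^K$. The adversary responds in three steps.

**Step 1: move the centers.** For $j=1,\dots,K$ in turn, do the following. Let $\hat z^j$ be the current value of $z^j$. Declare row $i$ active if $|u_i^j|\le1$ and $\sum_{j'}|u_i^{j'}|\le K$. Build a probe that preserves, in each group,

- the sums $\sum_iv_iU_i$ and $\sum_iv_iU_i'$, for every $v\in\mathcal L$;
- the sum $\sum_i\omega(u_i^j+2U_i)$.

In every outcome, $G^\circ$ and $G'$ are orthogonal to $\mathcal L$. By convexity, (4) and (9), every outcome also satisfies

$$\sum_i\omega(u_i^j+2G_i^\circ)\le\sum_i\omega(u_i^j)+\Lambda\gamma m.\tag{10}$$

Define

$$H^j(X)=\min\{\phi^j(x):x\in\operatorname{conv}(V^j\cup\{\hat z^j+X\})\}\in\mathbf R\cup\{+\infty\}.$$

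Let $h^j$ be the largest value of $H^j(G)$ over all outcomes, and take an outcome $G$ attaining it. A price or separating hyperplane for this minimization gives a half-space $\{x:\langle q^j,x\rangle\ge\text{const}\}$ that contains $V^j$ and $\hat z^j+G$, and on which $\phi^j\ge h^j$.

Now let $G^j$ be an outcome maximizing $\langle q^j,G\rangle$. Since $\mathbf EG=0$, we have

$$\langle q^j,G^j\rangle\ge0,\qquad\text{and}\qquad H^j(X)\ge h^j\ \text{ whenever }\ \langle q^j,X\rangle\ge\langle q^j,G^j\rangle.\tag{11}$$

With the parts $G^\circ,G'$ of $G^j$, add $2G^\circ$ to $u^j$ and $2G'$ to $w^j$. Append $q^j$, $G^\circ$ and $G'$ to $\mathcal L$.

Before the second step we show that noise costs no more than the probe.

**Lemma 10** *For each block $j$ there is a set of "usable" rows, containing all but at most $m/4$ of its active rows, and there are indices $l(i,j)\ge1$, with the following property. Put $\tilde Y_i^j=Y_{l(i,j)}$ on usable rows and $\tilde Y_i^j=0$ on the others. Then one of two cases holds.*

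*(a) $H^j(X)\le h^j$ for all $X$.*

*(b) The value $h^j$ is finite, and there are $\bar c\in\mathbf R^m$ and $\bar M\ge1$ such that $H^j(X)\le\phi^j((\bar c+X)/\bar M)$ for all $X$, and*

$$\sum_i\mathbf E\,\phi_i^j\big((\bar c_i+\tilde Y_i^j)/\bar M\big)\le h^j.$$

*Here $\phi_i^j$ is the term of $\phi^j$ for row $i$, including its bounds.*

**Proof:** We drop the index $j$. The function $H$ never exceeds the minimum of $\phi$ over $\operatorname{conv}V$. If $h$ equals that minimum, then (a) holds; we call all active rows usable and take $l=1$.

Otherwise $h$ is finite, and in every outcome the minimizer $x$ defining $H(G)$ puts positive weight on $\hat z+G$. So we can write

$$x=\frac{c+G}M,\qquad c=\hat z+\sum_{v\in V}\xi_vv,\qquad M=1+\sum_{v\in V}\xi_v,\qquad\xi\ge0.$$

Each iteration adds one point to $V$, so $|V|\le T$. Call a row usable if it is active and satisfies (7) for this $\xi$. Let $\bar c=\mathbf Ec$ and $\bar M=\mathbf EM$. Then $(\bar c+X)/\bar M$ lies in $\operatorname{conv}(V\cup\{\hat z+X\})$, which proves the first inequality in (b).

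Since $\mathbf E[M\phi(x)]\le\bar Mh$, it remains to show that for each row

$$\bar M\,\mathbf E\,\phi_i\big((\bar c_i+\tilde Y_i)/\bar M\big)\le\mathbf E[M\phi_i(x_i)].\tag{12}$$

On rows that are not usable, this is Jensen's inequality with weights $M/\bar M$.

Let row $i$ be usable. For $b\in\mathbf R$, put $\beta=b\bar M-\bar c_i$. The function $bM-c_i$ is affine in $\xi$, so (7) gives the first of the following relations. The second is the definition of $\tau$.

$$\mathbf E\big[M|x_i-b|\big]\ge|\beta|+\tau_0(\beta),\qquad\bar M\,\mathbf E\Big|\frac{\bar c_i+Y_l}{\bar M}-b\Big|=|\beta|+\tau_{Y_l}(\beta).\tag{13}$$

Suppose $b$ is the upper bound that the box places on $x_i$. Then $x_i\le b$ in every outcome, so $\mathbf E[M|x_i-b|]=\beta\ge0$. Thus $\tau_0(\beta)=0$, and $\beta$ lies to the right of $I$. It follows that $(\bar c_i+Y_l)/\bar M\le b$ for every $l\ge1$. Lower bounds are handled symmetrically. So both sides of (12) involve only the finite function $f_{ij}$.

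On a sufficiently large interval, write $f_{ij}$ as an affine function plus $\int|x-b|\,d\nu(b)$. The affine part contributes equally to both sides of (12). The image of $\nu$ under $b\mapsto\beta$ is a curvature measure of the class. Choose $l(i)$ by (N3) and integrate (13). ■

**Step 2: choose the noise.** Call row $i$ *open* if $|y_i-1|\le1/2$. Give each row its own copy of the noise scheme. Put $\tilde Y_i^0=Y_0$ on open rows and $\tilde Y_i^0=0$ on the others. Apply Lemma 8 to all rows together, preserving the following sums:

- $\sum_iv_i\tilde Y_i^j$, for $v\in\mathcal L$ and $j=0,\dots,K$;
- $\sum_i\tilde Y_i^0\tilde Y_i^j$, for $j\ge1$;
- $\sum_i\phi_i^j((\bar c_i+\tilde Y_i^j)/\bar M)$, for each block in case (b) of Lemma 10;
- $\sum_i\omega(y_i-1+\tilde Y_i^0)$.

The list never holds more than $7KT$ vectors, so at most $d$ sums are preserved, both here and in Step 1.

Take any outcome, and put $e_i=\hat P_i(\tilde Y_i^0)$ and $J_i^j=\hat P_i(\tilde Y_i^j)$. The vectors $e,J^1,\dots,J^K$ are orthogonal to $\mathcal L$. By convexity, Lemma 10, (9) and (N1),

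$$H^j(J^j)\le h^j,\qquad\sum_i\omega(y_i+e_i-1)\le\sum_i\omega(y_i-1)+\gamma m.\tag{14}$$

Add $e$ to $y$, and append $e,J^1,\dots,J^K$ to $\mathcal L$.

**Step 3: answer.** Fix a block $j$, and let $z^j$ be its center after all of Step 1. For $\theta\in[0,1]$ put

$$X_\theta=\theta J^j+(1-\theta)(z^j-\hat z^j).$$

By (8), the vector $z^j-\hat z^j$ equals $2G^j$ plus a combination of the parts $G^\circ$ chosen for later blocks. Those parts and $J^j$ are orthogonal to $q^j$. Hence $\langle q^j,X_\theta\rangle=2(1-\theta)\langle q^j,G^j\rangle$. By (11) and (14),

$$H^j(X_\theta)\ge h^j\ge H^j(X_1)\qquad\text{for }\theta\le1/2.$$

The polytope $\operatorname{conv}(V^j\cup\{\hat z^j+J^j,z^j\})$ is the union over $\theta$ of the sets $\operatorname{conv}(V^j\cup\{\hat z^j+X_\theta\})$. So the minimum of $\phi^j$ over this polytope equals $H^j(X_\theta)$ for some $\theta\ge1/2$.

Add the vertex $\hat z^j+X_\theta$ to $V^j$. Report a minimizer that lies in the new $\operatorname{conv}V^j$, together with a price valid for the whole polytope. If the minimum is infinite, report a hyperplane separating the whole polytope from the box. Append the price, or the normal of the hyperplane, to $\mathcal L$.

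### 3.4 Proof of Proposition 7

Run the adversary for $T$ iterations. With the final sets and centers, define

$$Q=\prod_j\operatorname{conv}(V^j\cup\{z^j\}),\qquad Q'=\prod_j\operatorname{conv}V^j.$$

*Both sets are nonnegative.* An entry $u_i^j$ changes only on an active row, and by an amount in $[-2,2K]$. So at all times $u_i^j\ge-3$ and $\sum_j|u_i^j|\le3K$. Also $w_i^j\ge-2T\gamma^3\ge-\epsilon$. By (8), every center is at least $10-3-6-\epsilon\ge1/2$ in each coordinate. Since $J^j\ge-1/2$, every vertex is nonnegative.

*All answers are valid for both sets.* Each answer for block $j$ comes with a half-space that contains $V^j$ and $z^j$ as they stood at the end of that iteration. All later vertices and centers differ from that $z^j$ by vectors orthogonal to the normal of the half-space. So the half-space contains the final block. The reported point, if there is one, lies in $\operatorname{conv}V^j$.

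*The noise is large.* By (10) and (14), at all times

$$\sum_i\omega(u_i^j)\le m/30\quad\text{for each }j,\qquad\sum_i\omega(y_i-1)\le m/300.$$

We have $\omega(1)>2/5$ and $\omega(1/2)>1/10$. Hence at most $m/12$ rows have $|u_i^j|>1$. By convexity of $\omega$, at most $m/12$ rows have $\sum_j|u_i^j|>K$. At most $m/30$ rows are not open. So in each iteration, and for each block, at least $m/2$ rows are both usable and open.

On rows where $\hat P_i$ is a point mass, $e_iJ_i^j=\hat P_i(\tilde Y_i^0\tilde Y_i^j)$. On the at most $d$ other rows, the two sides differ by at most $KA$. By (N2) and the choice of $N$,

$$\varsigma\langle e,J^j\rangle\ge\eta m/2-dKA\ge\eta m/4.\tag{15}$$

*The final $y$ is a dual certificate.* An entry $y_i$ changes only when it is at least $1/2$, and it falls by at most $1/2$. Every $e$ is orthogonal to $\mathbf 1$. Hence $y/m\in\Delta$.

Each chosen $G^\circ$ and $G'$ is orthogonal to $\mathbf 1$ and to every $e$, earlier or later. So every center that ever occurs has inner product $10m$ with $y$. Each $J^j$ is orthogonal to $\mathbf 1$ and to the vectors $e$ of all other iterations. A vertex $v$ created in Step 3 therefore satisfies $\langle y,v\rangle=10m+\theta\langle e,J^j\rangle$, with the $e$, $J^j$ and $\theta\ge1/2$ of its own iteration. By (15),

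$$\varsigma\big(\langle y,v\rangle/m-10\big)\ge\eta/8=25\epsilon.$$

The initial vertex satisfies this inequality too, since $\epsilon\le1/5$. Thus every $x\in Q'$ has $\lambda(x)\ge K(10+25\epsilon)$ for packing, and $\mu(x)\le K(10-25\epsilon)$ for covering.

On the other hand, $\sum_jz^j=10K\cdot\mathbf 1+\sum_jw^j$. So for the instance $Q$ we have $\lambda^*\le10K$ for packing, where $w^j=0$, and $\mu^*\ge K(10-\epsilon)$ for covering. No point of $Q'$ is $\epsilon$-optimal for $Q$. The algorithm produces the same output on both instances, so it fails on one of them.

Finally, every center and every vertex other than the initial one has coordinate average 10. So both optimal values lie in $[10K,20K]$ for packing, and in $[5K,10K]$ for covering. ■

## 4 The lower bounds

It remains to construct noise schemes. For $b,b'>0$, let $Y(b',b)$ equal $b$ with probability $b'/(64(b+b'))$, equal $-b'$ with probability $b/(64(b+b'))$, and equal 0 otherwise. This variable $Y$ has mean zero, and

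$$\mathbf EY^2=\frac{bb'}{64},\qquad\tau_Y\le\mathbf E|Y|\le\frac{\min\{b,b'\}}{32},\qquad\tau_Y=0\ \text{ outside }(-b',b).\tag{16}$$

### 4.1 Arbitrary convex subproblems

Take $Y_1=Y(\gamma,K/2)$ and $Y_0=\varsigma Y_1/2$. Condition (N1) holds; recall that $K=2$ for covering. By (5) and (16), $\tau_{Y_1}\le\tau_0$ everywhere, so (N3) holds. The gain is $\gamma K/256$.

Let $\gamma$ be the smallest power of $1/4$ for which the gain is at least $200\epsilon$. Then $\gamma=\Theta(\epsilon/K)$. The conditions $k\ge3$ and $\gamma^2\le\epsilon$ hold once $\epsilon_0$ is small enough. By Proposition 7, more than $1/(30\Lambda\gamma)$ iterations are needed. This proves Theorem 2(ii).

### 4.2 Subproblems with $p$ pieces

Define $\kappa>1$ and $b_1$ by

$$\kappa=\Big(\frac K{4\gamma}\Big)^{1/p},\quad b_1=\frac K2\quad\text{for packing};\qquad\kappa=(2\gamma)^{-2/(2p-1)},\quad b_1=\sqrt\kappa\quad\text{for covering}.$$

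In both cases $\kappa^p=b_1/(2\gamma)$. For $l=1,\dots,p$, put $b_l=b_1\kappa^{1-l}$ and $b_l'=\kappa\gamma/b_l$. The $b_l'$ increase to $b_p'=1/2$. Take independent variables $Y_l=Y(b_l',b_l)$, and set

$$Y_0=\frac\varsigma{2p\sqrt\kappa}\sum_{l=1}^pY_l.$$

Each $Y_l$ lies in $I$. Also $Y_0\in[-\frac12,\frac K2]$ and $\mathbf EY_0^2=\gamma/(256p)$, so (N1) holds. The gain is $\gamma\sqrt\kappa/(128p)$.

To verify (N3), say that $\beta$ *blocks* $l$ if $\tau_{Y_l}(\beta)>\tau_0(\beta)$. We claim that no $\beta$ blocks two indices. Granting this, a measure with at most $p-1$ atoms leaves some $l$ unblocked, and (N3) follows.

Suppose $\beta$ blocks both $l$ and $l'$, with $l<l'$. By (16), $-b_l'<\beta<b_{l'}$. This places $\beta$ in $[-\frac12,\frac K2]$; for covering, note that $b_{l'}\le b_2=\kappa^{-1/2}<1$. Put $\rho=\max\{\sqrt\gamma,|\beta|\}$. By (5) and (16), all four numbers $b_l,b_l',b_{l'},b_{l'}'$ exceed $\gamma/\rho$. Since $b_lb_l'=b_{l'}b_{l'}'=\kappa\gamma$, all four are also less than $\kappa\rho$. Hence

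$$b_{l'}\le b_l/\kappa<\rho\qquad\text{and}\qquad b_l'\le b_{l'}'/\kappa<\rho.$$

It follows that $|\beta|<\rho$, and so $\rho=\sqrt\gamma$. But then $b_l'>\gamma/\rho=\rho$, a contradiction. This proves the claim.

**Proof of Theorem 2(i):** Let $\gamma$ be the smallest power of $1/4$ for which $\gamma\sqrt\kappa/(128p)\ge200\epsilon$. Solving for $\gamma$ gives

$$\frac1\gamma=\Theta\Big(\frac{(K/\epsilon)^{1/(2p-1)}}{p\,\epsilon}\Big)\ \text{ for packing},\qquad\frac1\gamma=\Theta\Big(\frac{T_{\rm cov}(p)}p\Big)\ \text{ for covering }(p\ge2).$$

The scheme of Section 4.1 also applies to $p$-piece subproblems. We use whichever of the two schemes has the smaller $\gamma$, so the hypotheses of Proposition 7 hold.

If $p\le\log(K/\epsilon)$, we lose one logarithmic factor to $p$ and one to $\Lambda$. If $p$ is larger, then $T_{\rm pack}(p)=O(K/\epsilon)$ and $T_{\rm cov}(p)=O(1/\epsilon)$, and Section 4.1 suffices. ■

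### 4.3 Why covering problems require a breakpoint

**Proof of Theorem 3:** Take the covering scheme of Section 4.2 with $p=1$. Then $\sqrt\kappa=1/(2\gamma)$, and the gain is $1/256$ for every $\gamma$. By (16) and (6),

$$\int_I\tau_{Y_1}=\mathbf EY_1^2=\frac1{256\gamma}\le\frac1{8\gamma^2}\le\int_I\tau_0.$$

So (N3) also holds for linear and quadratic functions. Take $\epsilon_0\le1/51200$ and let $\gamma\to0$. Proposition 7 gives $\Omega(\gamma^{-1}/\log\gamma^{-1})$ iterations on instances with $m\le\gamma^{-O(1)}$ rows. ■

The obstruction is the rare large value $W$ of the probe. A good covering solution may oversupply a few rows enormously at almost no cost. An upper bound or a quadratic term punishes this, while a linear term rewards useless oversupply. The covering penalty of Lemma 6 does neither, because the objective becomes flat after its last breakpoint.

## A Appendix

### A.1 Proof of Lemma 5

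(i) Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$. The second derivative of $t\ln t$ is $1/t$, so $\mathrm{kl}(a,b)\ge\chi(a,b)/2$.

Fix a row and drop its index. Since $\sum_j(s_j'-s_j)=0$, the row contributes to $D$ the amount

$$y'\sum_j\mathrm{kl}(s_j',s_j)+(y'-y)\sum_j\ln(Ks_j)(s_j'-s_j)+C\,\mathrm{kl}(y',y).$$

Put $E=\sum_j\chi(s_j',s_j)$ and $M=\max\{y,y'\}$. Since $\sum_j\max\{s_j,s_j'\}\le4$, the Cauchy–Schwarz inequality gives

$$E\le\sum_j|s_j'-s_j|\le2\sqrt E.$$

We also have $0\le\ln(Ks_j)\le L$ and $y'\ge M-|y'-y|$. So the contribution is at least

$$\frac{ME}2-(2L+1)|y'-y|\sqrt E+\frac C2\chi(y',y)\ \ge\ \frac{ME}4+\Big(\frac C2-(2L+1)^2\Big)\chi(y',y).$$

Because $L\ge1$, we have $C/2-(2L+1)^2\ge1$.

(ii) If $a\le b$, then $\chi(a,b)=(a-b)^2/b\ge t(a-b)-t^2b/4$. If $a>b$ and $t\le0$, the claim is immediate. If $a>b$ and $0<t\le1$, then

$$\chi(a,b)\ge2t(a-b)-t^2a=(2t-t^2)(a-b)-t^2b\ge t(a-b)-t^2b.\qquad■$$

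### A.2 Proof of Lemma 9

Let $S$ be the set of active rows that fail (7). For each $i\in S$ choose a violating function $\ell_i$, and put $\beta_i=\mathbf E\,\ell_i(\xi)$. Jensen's inequality gives $\mathbf E|G_i-\ell_i(\xi)|\ge|\beta_i|$. So the violation forces $\tau_0(\beta_i)>0$, and therefore

$$\mathbf E|G_i-\ell_i(\xi)|<|\beta_i|+\tau_{U+U'}(\beta_i)-\delta.$$

Let $X$ be a copy of $U+U'$ that is independent of the probe. Again by Jensen's inequality,

$$\mathbf E|X-\ell_i(\xi)|\ge\mathbf E|X-\beta_i|=|\beta_i|+\tau_{U+U'}(\beta_i).$$

Define the random function $\Gamma_i(c)=\mathbf E_X|X-c|-|G_i-c|$. The last two displays show that $\mathbf E\,\Gamma_i(\ell_i(\xi))>\delta$.

Both $|X|$ and $|G_i|$ are at most $A$. Hence $\Gamma_i$ is bounded by $2A$ in absolute value, is 2-Lipschitz, and is constant on each of $(-\infty,-A]$ and $[A,\infty)$. Clip $\ell_i(\xi)$ to $[-A,A]$, and round it down to a point $c_i$ of a grid of mesh at most $\delta/4$. Then

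$$\mathbf E\sum_{i\in S}\Gamma_i(c_i)\ge|S|\,\delta/2.\tag{17}$$

The vector $(c_i)_{i\in S}$ is determined by which of at most $m(8A/\delta+2)$ fixed half-spaces of $\mathbf R^T$ contain $\xi$. Any $n_0$ half-spaces in $\mathbf R^T$ produce at most $(n_0+1)^T$ membership patterns. So this vector ranges over a fixed set $\mathcal C$ with $|\mathcal C|\le(10mA/\delta)^T$.

Now fix a deterministic $c\in\mathcal C$. The sum $\sum_{i\in S}\Gamma_i(c_i)$ consists of $N$ independent terms, one for each group, and each term is at most $2AN$ in absolute value. Since $\mathbf E\hat P_i=P_i$,

$$\mathbf E\,\Gamma_i(c_i)=\mathbf E\Big[\hat P_i\big(|U+U'-c_i|\big)-|G_i-c_i|\Big].$$

The bracket is at most $2A$, and it vanishes when $\hat P_i$ is a point mass. So each group term has mean at most $2Ad$.

By Hoeffding's lemma [9], the centered sum is sub-Gaussian with variance parameter $N(2AN)^2$. The usual bound for the maximum of sub-Gaussian variables gives

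$$\mathbf E\max_{c\in\mathcal C}\sum_{i\in S}\Gamma_i(c_i)\le2AdN+2AN\sqrt{2N\ln|\mathcal C|}.$$

Comparing this with (17) and using $m=N^2$, we find

$$\frac{|S|}m\le\frac{4A}\delta\left(\frac dN+\sqrt{\frac{2T\ln(10mA/\delta)}N}\right).$$

The numbers $A$, $d$, $T$ and $1/\delta$ are bounded by fixed powers of $K/\gamma$. So the right side is at most $1/4$ when $N$ is a sufficiently large fixed power of $K/\gamma$. ■
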